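# Likelihood maximisers for missing values models beyond absolute continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semiparametric likelihood of a possibly misspecified regression model whose covariate is missing for part of the sample. The covariate lies in a smooth compact domain of $\mathbb R^d$, and the conditional density is smooth and positive, with moment bounds. The covariate law that maximises the population likelihood may have atoms. Under a nondegeneracy condition, we show that the maximiser over all probability measures is still $\sqrt n$-consistent and asymptotically normal on smooth test functions. The usual maximiser, supported on the observed covariates, is not. If the observed covariates have a continuous positive density at the atoms, its exact rate is $n^{-1/d}$ for interior atoms and $n^{-1/(d+1)}$ for boundary atoms, and we identify its non-Gaussian limit. In normal linear regression on a convex domain of positive curvature, with $d\ge4$ (or $d\geq 2$ and known variance), the usual slope estimator has rate $n^{-1/(d+1)}$ under laws arbitrarily close to correctly specified ones.

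## 1 Introduction

### 1.1 Two likelihood maximisers

Let $\mathscr X$ be the closure of a bounded open subset of $\mathbb R^d$ with smooth boundary, let $\mathscr Y$ be a Polish space, and let $\Theta\subset\mathbb R^q$ be compact ($q=0$ if there is no parameter). For closed $A\subset\mathscr X$, let $\mathscr M_A$ be the set of probability measures on $A$, with the weak topology. We write $\nu h$ for $\int h\,d\nu$, and $h\nu$ for the measure with density $h$ with respect to $\nu$.

The model specifies a conditional density $f(y|x;\theta)$ and leaves the law $\nu$ of $X$ free, so that $Y$ has density
$$f_Y(y;\nu,\theta):=\int_{\mathscr X} f(y|x;\theta)\,d\nu(x).$$
Each of $n$ i.i.d. observations is either a complete pair $(X,Y)$ or $Y$ alone. Their law $\mu=(R,Q)$ consists of a measure $R$ on $\mathscr X\times\mathscr Y$ of mass $w_0\in(0,1)$ and a measure $Q$ on $\mathscr Y$ of mass $w_1=1-w_0$. We do not assume that $\mu$ comes from the model. Let $P$ be the $X$-marginal of $R$, and $\tilde\nu$ the part of $\nu$ that is absolutely continuous with respect to $P$. The log-likelihood is
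$$\mathfrak L(\nu,\theta;\mu):=\int\log\frac{d\tilde\nu}{dP}\,dP+\int\log f(y|x;\theta)\,dR+\int\log f_Y(y;\nu,\theta)\,dQ.\tag{1}$$
At the empirical law $\mu_n=(R_n,Q_n)$ this is, up to an additive constant, $1/n$ times the logarithm of
$$\prod_{i\text{ complete}}\nu(\{X_i\})f(Y_i|X_i;\theta)\prod_{i\text{ incomplete}}f_Y(Y_i;\nu,\theta).$$

The *full* maximiser $(\hat\nu_n,\hat\theta_n)$ maximises this over $\mathscr M_{\mathscr X}\times\Theta$. The *restricted* maximiser $(\check\nu_n,\check\theta_n)$ uses only measures carried by the observed $X_i$. In case of ties, any measurable choice is allowed.

### 1.2 Correct and misspecified models

The restricted maximiser is the standard estimator for two-phase and outcome-dependent sampling (Scott and Wild [18], Lawless *et al.* [12], Song *et al.* [19]). For correct models satisfying regularity conditions, maximum likelihood is efficient [3, 19, 20], and the two maximisers are asymptotically equivalent (Zhang and Rockette [22]).

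Aubry and Hirose [1] stressed that the two problems differ, and argued that the full one makes better use of the data. For fixed $\theta$, they proved that $\nu\ll P$ at the maximum if $w_1\sup_{x,x',y} f(y|x)/f(y|x')<1$, and that this can fail when the quantity exceeds 1. They differentiated the maximiser under that hypothesis (see also [9]), but did not study its estimating properties.

For a misspecified model, parametric theory [21] suggests that both estimators should be asymptotically normal around the population maximiser. Lumley [14] studies local misspecification in two-phase designs. For fixed misspecification, the closest results concern empirical likelihood under finitely many moment constraints. That estimator is asymptotically normal under uniform boundedness conditions [5], while Schennach [17] showed that it can lose the $\sqrt n$ rate with unbounded moment functions. Ghosh and Chaudhuri [7] describe the large weight that one unbounded constraint puts on an extreme observation. Mass outside the observed support is also familiar in constrained entropy and multinomial problems [2, 8]. To our knowledge, no limit law was known for either maximiser of (1) when the population maximiser has a singular part.

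### 1.3 Outline of the results

We show that the question of absolute continuity raised in [1] decides the convergence rate of the standard estimator. In § 2 we state our smoothness and moment hypothesis, and a nondegeneracy condition on the population maximiser $(\nu_*,\theta_*)$. Under it, the singular part of $\nu_*$ consists of finitely many atoms. In § 3 we differentiate the maximiser with respect to both the data and the set on which $\nu$ may put mass. This gives the following results in § 4, where $\nu$ is tested against smooth functions.

- The full maximiser is $\sqrt n$-consistent and asymptotically normal, with or without atoms. Without atoms, the two maximisers coincide with probability tending to one (Theorem 2).
- Suppose that there are atoms, all interior or all on the boundary, and that $P$ has a continuous positive density at them. Then the restricted maximiser has exact rate $n^{-1/d}$ or $n^{-1/(d+1)}$, respectively. Its limit minimises a quadratic form plus a functional of Poisson processes. The rate is also exact for $\check\theta_n$ alone, unless a certain matrix vanishes (Theorem 3).

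The reason is that the restricted maximiser must carry each atom on nearby sample points, and the resulting displacement is much larger than $n^{-1/2}$.

In § 5 we show that this happens in normal linear regression on a convex domain of positive curvature, with $d\ge4$, or $d\ge2$ and known variance. For a nonzero slope and any fraction of complete observations, an arbitrarily small misspecification suffices (Theorem 4). We also give an example with interior atoms, and a correctly specified design in which only the full maximiser is $\sqrt n$-consistent.

Degenerate laws and unbounded covariates are not treated. With boundary atoms, the full maximiser uses its knowledge of $\mathscr X$. With interior atoms, $\mathscr X$ may be larger than the support of $P$.

## 2 Singular part of the likelihood maximiser

Fix an integer $p>d/2+3$. Except in § 5.3, we assume that $f$ is positive, measurable, and smooth in $(x,\theta)$. We also assume that some $\Lambda:\mathscr Y\to[1,\infty)$, with moments of all orders under $\mu$, satisfies
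$$f(y|x;\theta)\le\Lambda(y)f(y|x';\theta),\qquad|\partial^a_{x,\theta}\log f(y|x;\theta)|\le\Lambda(y)\quad(0\le|a|\le p+3)\tag{2}$$
for all $x,x',\theta$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Optimality equation

The *slack* of $(\nu,\theta)$ is the function
$$s(x):=1-\int\frac{f(y|x;\theta)}{f_Y(y;\nu,\theta)}\,dQ(y).\tag{3}$$
The next lemma combines the fixed point equation of [1] with Lindsay's gradient condition [13]. It also applies to $\mu_n$, and when $P=0$.

**Lemma 2.1.** *Fix $\theta$ and a nonempty closed set $A$ carrying $P$. Then $\mathfrak L$ reaches its maximum on $\mathscr M_A$, and $\nu\in\mathscr M_A$ is a maximiser if and only if*
$$s\nu=P\quad\text{and}\quad s\ge0\text{ on }A.\tag{4}$$
*In that case, for every $\nu'\in\mathscr M_{\mathscr X}$,*
$$\mathfrak L(\nu')-\mathfrak L(\nu)\le-\int s\,d(\nu'-\tilde\nu').\tag{5}$$
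*All maximisers have the same $f_Y$ ($Q$-a.e.), hence the same slack. Each is the sum of $P/s$ and a measure on $\{s=0\}$.*

*Proof.* The first term of (1) is minus a relative entropy, so it is jointly upper semicontinuous in $(\nu,P)$ [16]. The other terms are continuous in $\nu$. Hence the maximum is reached, and it is finite.

At a maximiser, $P\ll\nu$. Differentiating along $(1+\epsilon h)\nu$, for bounded $h$ with $\nu h=0$, shows that $dP/d\nu+1-s$ is $\nu$-a.e. constant. Its integral is $w_0+w_1=1$, so $s\nu=P$. Along $(1-\epsilon)\nu+\epsilon\delta_x$ with $x\in A$, the first term of (1) changes by at least $w_0\log(1-\epsilon)$. Therefore $0\ge-w_0+1-s(x)-w_1=-s(x)$.

Conversely, (4) gives $d\tilde\nu/dP=1/s$. By $\log a\le a-1$,
$$\mathfrak L(\nu')-\mathfrak L(\nu)=\int\log\Big(s\frac{d\tilde\nu'}{dP}\Big)dP+\int\log\frac{f_Y(\cdot;\nu')}{f_Y(\cdot;\nu)}dQ\le\int s\,d\tilde\nu'+\int(1-s)\,d\nu'-1.$$
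This is (5). For $\nu'\in\mathscr M_A$ the right side is nonpositive, and the case of equality gives the last assertions. □

### 2.2 Nondegenerate laws

Let $\ell(\theta):=\max_{\nu\in\mathscr M_{\mathscr X}}\mathfrak L(\nu,\theta;\mu)$. Let $(\nu_*,\theta_*)$ maximise (1), and from now on let $s$ denote its slack.

**Definition.** *The law $\mu$ is* nondegenerate *if the following conditions hold.*

*(N1) $\theta_*$ is interior to $\Theta$, and $\ell(\theta)\le\ell(\theta_*)-c|\theta-\theta_*|^2$ on $\Theta$.*

*(N2) $s$ has finitely many zeros $x_1,\dots,x_K$, where $K\ge0$. Each has mass $m_j:=\nu_*(\{x_j\})>0$, and the functions $f(\cdot|x_j;\theta_*)$ are linearly independent modulo $Q$-null functions.*

*(N3) If $x_j$ is interior, $s$ has a positive definite Hessian at $x_j$. If $x_j\in\partial\mathscr X$, then $s$ has a positive inward derivative and $s|_{\partial\mathscr X}$ has a positive definite Hessian at $x_j$.*

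Conditions like (N2) and (N3) are usual in optimisation over measures [6]. Until the end of § 4 we assume that $\mu$ is nondegenerate. By Lemma 2.1, the maximiser is then unique and
$$\nu_*=\lambda+\sum_jm_j\delta_{x_j},\qquad\lambda:=P/s.$$
In particular $P(1/s)\le1$, and neither $P$ nor $\lambda$ charges the $x_j$. We refer to the $x_j$ as *the atoms*.

Choose disjoint relatively open neighbourhoods $U_j$ of the $x_j$, with smooth coordinates $(\omega,u)\in\mathbb V_j$ centred at $x_j$. Here $\mathbb V_j=\mathbb R^d\times\{0\}$ for an interior point and $\mathbb V_j=\mathbb R^{d-1}\times[0,\infty)$ for a boundary point. By (N3) we can arrange that
$$s=\big(\tfrac12|\omega|^2+u\big)(1+o(1))\quad\text{as }(\omega,u)\to0.\tag{6}$$
Let $d_j$ be the dimension of $\omega$, and put $\mathscr Z:=\prod_j\mathbb R^{d_j}$ and $\partial_jh:=\nabla_\omega h(x_j)$.

Let $\mathbb H$ be the Sobolev space $H^p(\mathscr X)$, and $\mathbb H_0$ the subspace of functions vanishing at all $x_j$. The space $\mathbb H$ embeds compactly in $C^2(\mathscr X)$. On $\mathscr M_{\mathscr X}$, the norm of the dual $\mathbb H'$ induces the weak topology. After shrinking the $U_j$, Taylor's formula gives
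$$|h-h(x_j)-\partial_jh\cdot\omega|\le C\|h\|\,s\ \text{ on }U_j,\qquad|\psi|\le C\|\psi\|\sqrt s\ \text{ on }\mathscr X,\tag{7}$$
for $h\in\mathbb H$ and $\psi\in\mathbb H_0$.

### 2.3 Consistency

Put $k^\theta_y:=f(y|\cdot;\theta)/f_Y(y;\nu_*,\theta)\in\mathbb H$ and $k_y:=k_y^{\theta_*}$. Let $l_\theta$ equal $\log f(y|x;\theta)$ for a complete observation and $\log f_Y(y;\nu_*,\theta)$ otherwise. With dots denoting $\theta$-derivatives at $\theta_*$, define
$$M\Delta:=\int(\Delta k_y)\,k_y\,dQ\quad(\Delta\in\mathbb H'),\qquad G:=\int\dot k_y\,dQ,\qquad I:=-\mu\ddot l.$$
The operator $M:\mathbb H'\to\mathbb H$ is compact, and $\mu\dot l=0$ by (N1).

The *fluctuation* of a law $\mu_n$ is the element $\Xi_n=(\xi_n,\eta_n,\zeta_n)$ of the Hilbert space $\mathbb F:=\mathbb H\times\mathbb H_0'\times\mathbb R^q$ given by
$$\xi_n:=\int k_y\,d(Q_n-Q),\qquad\eta_n\psi:=(P_n-P)(\psi/s),\qquad\zeta_n:=(\mu_n-\mu)\dot l.$$
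By (7), the functional $\psi\mapsto\psi(x)/s(x)$ has squared norm at most $C/s(x)$, which is $P$-integrable. So for empirical laws, $\Xi_n$ is a centred mean of i.i.d. square-integrable variables, even if $1/s\notin L^2(P)$.

Call a deterministic sequence of laws $\mu_n$ *admissible* if:

(i) $P_n$ does not charge the $x_j$, and $\lambda_n:=P_n/s\to\lambda$ weakly;

(ii) $\Xi_n\to0$, all moments of $\Lambda$ converge, and the analogues of $M,G,I$ for $\mu_n$ converge to them in norm;

(iii) the last two terms of (1) converge uniformly on $\mathscr M_{\mathscr X}\times\Theta$.

The constant sequence $\mu$ is admissible. Empirical laws are almost surely admissible, by the strong law of large numbers in separable Banach spaces.

**Lemma 2.2.** *Let $\mu_n$ be admissible, and let $A_n$ be closed sets carrying $P_n$ with $\operatorname{dist}(x_j,A_n)\to0$ for every $j$. Then any maximisers of $\mathfrak L(\cdot,\cdot;\mu_n)$ on $\mathscr M_{A_n}\times\Theta$ converge to $(\nu_*,\theta_*)$. If $\theta_n\to\theta_*$, any maximisers of $\mathfrak L(\cdot,\theta_n;\mu_n)$ on $\mathscr M_{A_n}$ converge to $\nu_*$.*

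*Proof.* Take $x_{n,j}\in A_n$ tending to $x_j$, and let $\bar\nu_n:=c_n(\lambda_n+\sum_jm_j\delta_{x_{n,j}})$ have mass one. Then $c_n\to1$ and $\bar\nu_n\to\nu_*$. The first term of (1) at $(\bar\nu_n,\mu_n)$ is at least $\int s\log(c_n/s)\,d\lambda_n$, which tends to $P\log(1/s)$. So in both cases the lower limit of the maximal values is at least $\ell(\theta_*)$. Since $P_n\to P$ weakly, upper semicontinuity and (iii) show that every limit point maximises $\mathfrak L(\cdot,\cdot;\mu)$. That maximiser is unique. □

## 3 Implicit equation in the presence of atoms

Let $\mu_n$ be admissible. Suppose that $\nu_n\in\mathscr M_{\mathscr X}$ and $\theta_n$ satisfy $\Delta_n:=\nu_n-\nu_*\to0$ and $t_n:=\theta_n-\theta_*\to0$. Let $s_n$ be the slack of $(\nu_n,\theta_n)$ for $\mu_n$, and put $S_n:=\nabla_\theta\mathfrak L(\nu_n,\theta_n;\mu_n)$.

At $\nu=\nu_*+\Delta$, the last two terms of (1) sum to $\mu l_\theta+\int\log(1+\Delta k_y^\theta)\,dQ$, and the slack is $1-\int k^\theta_y/(1+\Delta k_y^\theta)\,dQ$. Since $1+\Delta k_y^\theta\ge1/\Lambda$, hypothesis (2) bounds the second-order Taylor coefficients below by moments of $\Lambda$. Hence
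$$\begin{aligned}s_n-s&=M\Delta_n-G\cdot t_n-\xi_n+o(\|\Delta_n\|+|t_n|)\quad\text{in }\mathbb H,\\ S_n&=\zeta_n-It_n+\Delta_nG+o(\|\Delta_n\|+|t_n|).\end{aligned}\tag{8}$$

### 3.1 Invertibility of the linearised equation

The linearisation of $s\nu=P$ contains an extra variable $z\in\mathscr Z$, the displacement of the atoms.

**Lemma 3.1.** *For $v=(t,z)\in\mathbb R^q\times\mathscr Z$ and $\Xi=(\xi,\eta,\zeta)\in\mathbb F$, there is a unique $\Delta=\Delta(t,z,\Xi)\in\mathbb H'$ such that $\sigma:=M\Delta-G\cdot t-\xi$ belongs to $\mathbb H_0$ and*
$$\Delta\psi=\eta\psi-P(\psi\sigma/s^2)+\sum_jm_j\,\partial_j\psi\cdot z_j\qquad(\psi\in\mathbb H_0).\tag{9}$$
*It is a bounded linear function of $(v,\Xi)$. Define linear maps $\Gamma$ and $B$ by*
$$\Gamma v-B\Xi:=\Big(It-\Delta G-\zeta,\ \big(m_j(z_j+\partial_j\sigma)\big)_j\Big).\tag{10}$$
*Then $\Gamma$ is symmetric, and $z\cdot\Gamma_{zz}z\ge\sum_jm_j|z_j|^2$.*

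*Proof.* By (7), $(N\sigma)\psi:=P(\psi\sigma/s^2)$ defines a bounded operator $N:\mathbb H_0\to\mathbb H_0'$. Let $\mathsf p$ be the orthogonal projection on $\mathbb H_0$. The equations prescribe, as a bounded linear function of $(v,\Xi)$, the value of
$$\mathcal T\Delta:=\big(\Delta|_{\mathbb H_0}+N\mathsf pM\Delta,\ ((M\Delta)(x_j))_j\big)\in\mathbb H_0'\times\mathbb R^K.$$
The operator $\mathcal T$ is a compact perturbation of $\Delta\mapsto(\Delta|_{\mathbb H_0},0)$, so it is Fredholm of index zero.

If $\mathcal T\Delta=0$, then $\sigma=M\Delta\in\mathbb H_0$ and
$$\int(\Delta k_y)^2dQ=\Delta\sigma=-P(\sigma^2/s^2).$$
Thus $\Delta k_y=0$ for $Q$-a.e. $y$, and $\sigma=0$. It follows that $\Delta$ vanishes on $\mathbb H_0$, so it is a combination of the $\delta_{x_j}$. By (N2), $\Delta=0$. Hence $\mathcal T$ is an isomorphism.

Now take two solutions with $\Xi=0$, and use (9) for $\Delta'$ with $\psi=\sigma$. This gives
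$$v'\cdot\Gamma v=t'\cdot It-t'\cdot\Delta G-t\cdot\Delta'G+\int(\Delta k_y)(\Delta'k_y)\,dQ+P\Big(\frac{\sigma\sigma'}{s^2}\Big)+\sum_jm_jz_j\cdot z_j'.$$
Both assertions on $\Gamma$ follow. □

### 3.2 Displacement of the atoms

To *rescale by $\rho$* at $x_j$ means to restrict to $U_j$ and apply $(\omega,u)\mapsto(\omega/\rho,u/\rho^2)$. Sets converge in the sense of Kuratowski: the limit contains all cluster points, and each of its points is a limit of points of the sets. Every sequence of subsets of $\mathbb V_j$ has a convergent subsequence.

**Definition.** *Let $\mu_n$ be admissible, let $A_n$ be closed sets carrying $P_n$, and let $0<\rho_n\to0$. We say that $(\mu_n,A_n)$ has* tangent $(\Xi,\Pi)$ at scale $\rho_n$ *if $\Xi_n/\rho_n\to\Xi$ in $\mathbb F$ and, for each $j$, the sets $A_n$ rescaled by $\rho_n$ at $x_j$ converge to a nonempty set $\Pi_j\subset\mathbb V_j$.*

To a tangent we attach the functions
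$$\Psi_j(z_j):=\inf_\kappa\int\big(\tfrac12|\omega-z_j|^2+u\big)\,d\kappa(\omega,u),\tag{11}$$
$$J(v):=\tfrac12v\cdot\Gamma v-v\cdot B\Xi+\sum_jm_j\Psi_j(z_j).\tag{12}$$
The infimum is over compactly supported probability measures $\kappa$ on $\Pi_j$ with $\int\omega\,d\kappa=z_j$, and is $+\infty$ if there are none. If $A_n=\mathscr X$, then $\Pi_j=\mathbb V_j$ and $\Psi_j=0$. For a discrete set $\Pi_j\subset\mathbb R^d$, the function $2\Psi_j$ is the dual quantisation error of [15], which is obtained by spreading $z_j$ over the vertices of its Delaunay simplex.

**Lemma 3.2.** *Let $(\mu_n,A_n)$ have tangent $(\Xi,\Pi)$ at scale $\rho_n$, let $t_n/\rho_n\to t$, and let $\nu_n$ maximise $\mathfrak L(\cdot,\theta_n;\mu_n)$ on $\mathscr M_{A_n}$. Then $s_n\ge-C\rho_n^2$ on $\mathscr X$ for large $n$. Moreover, every subsequence has a further subsequence along which*
$$\Delta_n/\rho_n\to\Delta(t,z,\Xi)\ \text{ in norm},\qquad S_n/\rho_n\to-\big(\Gamma(t,z)-B\Xi\big)_t,$$
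*where $z$ minimises $J(t,\cdot)$ and the infima $\Psi_j(z_j)$ are attained.*

*Proof.* Write $\rho=\rho_n$. By Lemma 2.2, $\nu_n\to\nu_*$. In the first four steps we assume that $\|\Delta_n\|=O(\rho)$. Then $\sigma_n:=(s_n-s)/\rho$ is bounded in $\mathbb H$, by (8).

*Step 1: the slack at the atoms.* By (7), on $U_j$,
$$|s_n-s-s_n(x_j)|\le C_1\rho\sqrt s\le\tfrac12s+\tfrac12C_1^2\rho^2.$$
Since $\Pi_j\neq\emptyset$, the set $A_n\cap U_j$ contains a point where $s=O(\rho^2)$. There $s_n\ge0$, so $s_n(x_j)\ge-C\rho^2$.

If $s_n(x_j)>C_1^2\rho^2/2$, then $s_n>s/2$ on $U_j$, and (4) gives $\nu_n\le2\lambda_n$ on $U_j$. If this happened infinitely often, we would have $\nu_*\le2\lambda$ on $U_j$, contradicting $m_j>0$. Therefore
$$s_n(x_j)=O(\rho^2),\qquad|\sigma_n|\le C(\rho+\sqrt s)\ \text{ on }\mathscr X.\tag{13}$$
In particular $s_n\ge-C\rho^2$.

Pass to a subsequence along which $\Delta_n/\rho$ converges weakly to some $\Delta$, and $s_n(x_j)/\rho^2$ converges to some $a_j$. Since $M$ is compact, $\sigma_n\to\sigma:=M\Delta-G\cdot t-\xi$ in $\mathbb H$. By (13), $\sigma\in\mathbb H_0$.

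*Step 2: away from the atoms.* By (13), we can fix $L\ge1$ such that $|s_n-s|\le s/2$ outside the *core* $\mathcal C_n:=\{s\le L^2\rho^2\}$. Outside the core, $\nu_n=P_n/s_n\le2\lambda_n$. Also
$$\limsup_n\lambda_n\{s\le a\}\le\lambda\{s\le a\}\to0\quad\text{as }a\to0,\tag{14}$$
so $\lambda_n(\mathcal C_n)\to0$.

Let $\psi_n\to\psi$ weakly in $\mathbb H_0$, hence in $C^2$. Since $\nu_*\psi_n=P(\psi_n/s)$,
$$\frac{\Delta_n\psi_n}\rho=\frac{\eta_n\psi_n}\rho-\frac1\rho\int_{\mathcal C_n}\psi_n\,d\lambda_n-\int_{\mathscr X\setminus\mathcal C_n}\frac{\psi_n\sigma_n}{s_n}\,d\lambda_n+\frac1\rho\int_{\mathcal C_n}\psi_n\,d\nu_n.\tag{15}$$
The first term tends to $\eta\psi$. The second is $O(\lambda_n(\mathcal C_n))$ by (7), so it tends to zero. In the third, the integrand is bounded by (7) and (13), and converges to $\psi\sigma/s$ uniformly on each set $\{s\ge a\}$ with $a>0$. By (14), that integral tends to $P(\psi\sigma/s^2)$.

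*Step 3: the core.* Since $\nu_n\to\nu_*$ and $\nu_n\le2\lambda_n$ outside the core, (14) gives $\nu_n(\mathcal C_n\cap U_j)\to m_j$. Restrict $\nu_n$ to $\mathcal C_n\cap U_j$, normalise it, and rescale it by $\rho$. The resulting measures live on a fixed compact set. Along a subsequence they converge to a probability measure $\kappa_j$ on $\Pi_j$. Put $z_j:=\int\omega\,d\kappa_j$. By (7), the last term of (15) tends to $\sum_jm_j\partial_j\psi\cdot z_j$.

Constant sequences $\psi_n$ now show that $\Delta$ solves (9). Arbitrary weakly convergent sequences show that $\Delta_n/\rho\to\Delta$ in norm on $\mathbb H_0$. As $\mathbb H_0$ has finite codimension, the convergence holds in $\mathbb H'$. The limit of $S_n/\rho$ follows from (8) and (10).

*Step 4: minimality.* By (6) and (7), the rescaled function $s_n/\rho^2$ converges locally uniformly to $\phi_j+a_j$, where
$$\phi_j(\omega,u):=\tfrac12|\omega|^2+u+\partial_j\sigma\cdot\omega.$$
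This limit is nonnegative on $\Pi_j$. Its $\kappa_j$-integral is zero, because
$$\int_{\mathcal C_n}s_n\,d\nu_n=P_n(\mathcal C_n)\le L^2\rho^2\lambda_n(\mathcal C_n)=o(\rho^2).$$
So $\kappa_j$ is carried by the minimisers of $\phi_j$ on $\Pi_j$.

Let $\kappa_j'$ be competing measures in (11), with means $z'_j$, and put $v':=(t,z')$. The quantity whose infimum is $J(v')$ equals
$$J_0(z')+\sum_jm_j\int\big(\tfrac12|\omega|^2+u\big)d\kappa_j',\qquad J_0(z'):=\tfrac12v'\cdot\Gamma v'-v'\cdot B\Xi-\tfrac12\sum_jm_j|z_j'|^2.$$
By Lemma 3.1, $J_0$ is convex, with gradient $(m_j\partial_j\sigma)_j$ at $z$. So the quantity exceeds its value at $(z,\kappa)$ by at least $\sum_jm_j\int\phi_j\,d(\kappa_j'-\kappa_j)\ge0$. This proves both minimality and attainment.

*Step 5: the bound on $\Delta_n$.* Suppose that $\rho_n':=\|\Delta_n\|$ satisfies $\rho_n'/\rho_n\to\infty$ along a subsequence. A further subsequence has a tangent $(0,\Pi')$ at scale $\rho_n'$, with $0\in\Pi_j'$ for every $j$. Steps 1–4 apply at this scale, with $t=0$. They give $\|\Delta(0,z,0)\|=1$, where $z$ minimises $\frac12z\cdot\Gamma_{zz}z+\sum_jm_j\Psi_j'(z_j)$. This function is nonnegative and vanishes exactly at $0$. So $z=0$, a contradiction. □

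### 3.3 Differentiability with respect to the data and the support

Put $\ell_n(\theta):=\max_{\nu\in\mathscr M_{A_n}}\mathfrak L(\nu,\theta;\mu_n)$ and $W(t):=\inf_zJ(t,z)$.

**Lemma 3.3.** *If $(\mu_n,A_n)$ has tangent $(\Xi,\Pi)$ at scale $\rho_n$, then, locally uniformly in $t$,*
$$W_n(t):=\rho_n^{-2}\big(\ell_n(\theta_*)-\ell_n(\theta_*+\rho_nt)\big)\to W(t)-W(0).$$
*Moreover, $\Gamma$ is positive definite.*

*Proof.* The function $W(t)-\frac12t\cdot\Gamma_{tt}t$ is finite and concave. So $W$ is locally Lipschitz. Where it is differentiable, $\nabla W(t)=(\Gamma(t,z)-B\Xi)_t$ for every minimiser $z$ of $J(t,\cdot)$.

Likewise $\ell_n$ is Lipschitz near $\theta_*$. Where it is differentiable, its gradient is $\nabla_\theta\mathfrak L$ at any maximising $\nu$. By Lemma 3.2, the gradients $\nabla W_n$ are therefore uniformly bounded on bounded sets for large $n$, and converge to $\nabla W$ almost everywhere. Since $W_n(0)=0$, the first assertion follows.

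Now take $\mu_n=\mu$ and $A_n=\mathscr X$. Then $W(t)=\frac12t\cdot I_*t$, where $I_*:=\Gamma_{tt}-\Gamma_{tz}\Gamma_{zz}^{-1}\Gamma_{zt}$. By (N1), $I_*$ is positive definite. So is $\Gamma_{zz}$, and hence so is $\Gamma$. □

**Theorem 1.** *Assume (2) and let $\mu$ be nondegenerate. Let $(\mu_n,A_n)$ have tangent $(\Xi,\Pi)$ at scale $\rho_n$, and let $(\nu_n,\theta_n)$ maximise $\mathfrak L(\cdot,\cdot;\mu_n)$ on $\mathscr M_{A_n}\times\Theta$. Then every subsequence has a further subsequence along which*
$$\rho_n^{-1}(\theta_n-\theta_*,\ \nu_n-\nu_*)\to\big(t,\Delta(t,z,\Xi)\big)\quad\text{in }\mathbb R^q\times\mathbb H',$$
*where $(t,z)$ is a global minimiser of $J$ at which the infima (11) are attained.*

*Proof.* By Lemma 2.2, $t_n\to0$. Let $\bar\ell_n$ be the profile over all of $\mathscr M_{\mathscr X}$. At $\theta_*$, inequality (5) and the lower bound on the slack in Lemma 3.2 give $\bar\ell_n(\theta_*)\le\ell_n(\theta_*)+C\rho_n^2$. Hence
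$$\bar\ell_n(\theta_n)\ge\ell_n(\theta_n)\ge\ell_n(\theta_*)\ge\bar\ell_n(\theta_*)-C\rho_n^2.$$
Suppose that $|t_n|/\rho_n\to\infty$ along a subsequence. Lemma 3.3, applied to $(\mu_n,\mathscr X)$ at scale $|t_n|$, then gives $\bar\ell_n(\theta_n)\le\bar\ell_n(\theta_*)-c|t_n|^2$ eventually. This is a contradiction, so $t_n/\rho_n$ is bounded. By Lemma 3.3 its limit points minimise $W$, and Lemma 3.2 completes the proof. □

## 4 Limit laws

Now let $\mu_n$ be the empirical law. Almost surely $P_n$ does not charge the $x_j$. The rest of admissibility is the convergence to constants of countably many statistics with values in Polish spaces. We use Skorokhod's representation theorem in its extended form [10, Corollary 6.12]: if such statistics converge jointly in law, copies of the samples can be constructed so that they converge almost surely. It is therefore enough to find the tangent in law.

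### 4.1 The full maximiser

**Theorem 2.** *Assume (2) and let $\mu$ be nondegenerate. Define a bounded linear map by $\mathcal D\Xi:=(t,\Delta(t,z,\Xi))$, where $(t,z)=\Gamma^{-1}B\Xi$. Then*
$$(\hat\theta_n-\theta_*,\ \hat\nu_n-\nu_*)=\mathcal D\Xi_n+o_P(n^{-1/2})\quad\text{in }\mathbb R^q\times\mathbb H'.$$
*In particular, $\sqrt n(\hat\theta_n-\theta_*,\hat\nu_n-\nu_*)$ converges in law to a centred Gaussian variable. If $K=0$, the sets of full and restricted maximisers coincide with probability tending to one.*

*Proof.* By the central limit theorem in Hilbert space, $\sqrt n\,\Xi_n$ converges in law to a centred Gaussian variable $\Xi$. Apply Theorem 1 with $A_n=\mathscr X$ and $\rho_n=n^{-1/2}$. Then $\Psi_j=0$, and $J$ has the single minimiser $\Gamma^{-1}B\Xi$.

If $K=0$, then $\min s>0$. By Lemma 2.2 and (8), eventually every full maximiser has positive slack. By (4) it is then carried by the observed $X_i$. □

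### 4.2 The restricted maximiser

The limit below minimises a parabola plus a stationary process, which is reminiscent of cube root asymptotics [11]. The scaling at the boundary is that of random convex hulls [4].

**Theorem 3.** *Assume (2) and let $\mu$ be nondegenerate with $K\ge1$. Suppose that the $x_j$ are all interior, in which case $D:=d$, or all on the boundary, in which case $D:=d+1$. Suppose that near each $x_j$ the measure $P$ has a continuous density, with value $c_j>0$ at $x_j$ in the coordinates (6).*

*Let $\Pi_j$ be independent Poisson processes on $\mathbb V_j$ with intensities $c_j$. Then $D\ge3$, the function*
$$(t,z)\mapsto\tfrac12(t,z)\cdot\Gamma(t,z)+\sum_jm_j\Psi_j(z_j)$$
*almost surely has a unique minimiser $(T,Z)$, and*
$$n^{1/D}(\check\theta_n-\theta_*,\ \check\nu_n-\nu_*)\to\big(T,\Delta(T,Z,0)\big)\quad\text{in law in }\mathbb R^q\times\mathbb H'.$$
*Here $T=-\Gamma_{tt}^{-1}\Gamma_{tz}Z$. The vector $Z$ has a Lebesgue density and satisfies $\Pr(|Z|>a)\le Ce^{-ca^D}$. The limit is not Gaussian, and $\Delta(T,Z,0)\ne0$ almost surely. If $\Gamma_{tz}\neq0$, then $T\ne0$ almost surely.*

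*Proof.* By (6) and the positivity of the density, $P(1/s)<\infty$ forces $D\ge3$. Let $\rho_n:=n^{-1/D}$, and let $A_n$ be the set of observed $X_i$. Then $\Xi_n/\rho_n\to0$ in probability.

Rescaling multiplies volumes by $\rho_n^{-D}=n$. By the Poisson limit theorem, the rescaled samples converge jointly in law to the $\Pi_j$, as point measures. Vague convergence of point measures implies convergence of their supports. So the tangent is $(0,\Pi)$, and Theorem 1 applies. In particular, a minimiser exists at which the infima (11) are attained.

Minimising over $t$ gives the formula for $T$. What remains is $\frac12z\cdot\Gamma_*z+\sum_jm_j\Psi_j(z_j)$, where $\Gamma_*:=\Gamma_{zz}-\Gamma_{zt}\Gamma_{tt}^{-1}\Gamma_{tz}$ is positive definite. Lemma A.2 gives uniqueness, hence convergence, as well as the density and the tail bound.

Suppose that $\Delta(t,z,0)=0$. Taking $\psi$ supported away from the $x_j$ in (9) gives $\sigma=0$ $P$-a.e., and then (9) gives $z=0$. So $\Delta(T,Z,0)$ is an injective linear function of $Z$. Any nonzero linear function of $Z$ is almost surely nonzero, and its tails are too light for it to be Gaussian. □

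When $\Gamma_{tz}\ne0$, consider any confidence region that contains $\check\theta_n$ and has diameter $O_P(n^{-1/2})$. By Theorem 3, it covers $\theta_*$ with probability tending to zero.

## 5 Occurrence of atoms

### 5.1 Normal linear regression

Let $f(\cdot|x;\theta)$ be the normal density with mean $\alpha+\beta\cdot x$ and variance $\varsigma^2$. We use the natural parameter $\theta=(\alpha,\beta,\frac12)/\varsigma^2$, whose statistic is $\tau=(y,xy,-y^2)$. If the variance is known, we take $\varsigma=1$ and drop the last coordinates. For laws with sub-Gaussian outcomes, (2) holds with $\Lambda(y)=Ce^{C|y|}$.

Define a correctly specified law $\mu^0=(R^0,Q^0)$ as follows. The covariate law $\nu_0$ has a positive continuous density on $\mathscr X$. The parameter $\theta_0$ is interior to $\Theta$ and has $\beta_0\ne0$. The covariate is observed with probability $\pi(Y)$, for a measurable function $\pi:\mathbb R\to(0,1)$. The slack at $(\nu_0,\theta_0)$ is then
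$$\bar\pi(x):=\int\pi(y)f(y|x;\theta_0)\,dy>0.$$

**Theorem 4.** *Let $\mathscr X$ be convex with positive Gaussian curvature. Let $d\ge4$, or let $d\ge2$ with known variance. For every $\mu^0$ as above and every $\varepsilon>0$, there is a nondegenerate law $\mu$ such that $\|\mu-\mu^0\|_{\rm tv}+|\theta_*-\theta_0|<\varepsilon$ and, under $\mu$:*

*(i) $\sqrt n(\hat\theta_n-\theta_*)$ is asymptotically normal;*

*(ii) $n^{1/(d+1)}(\check\beta_n-\beta_*)$ converges in law to a non-Gaussian limit that is almost surely nonzero.*

*Under this law the covariate may still be taken to be missing at random.*

*Proof. Construction.* For large $y_0$, put $\epsilon:=y_0^{-9/4}$ if the variance is unknown, and $\epsilon:=y_0^{-5/4}$ if it is known. Let $R^b$ be the image of $R^0$ under
$$(x,y)\mapsto(x,\ y+b_0+b_1\cdot x+b_2y),$$
with $b_2$ omitted if the variance is known. Set
$$R:=(1-\epsilon)R^b,\qquad Q:=(1-\epsilon)Q^0+\epsilon\,\mathrm{Unif}[y_0,y_0+1].$$
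Since $Q$ is dominated by the $Y$-marginal of $R$, we can complete it with the conditional law of $X$ given $Y$ under $R$. This makes $X$ missing at random.

Up to a constant, $b$ enters $\ell$ only through the term $(1-\epsilon)\,\theta\cdot R^b\tau$. The map $b\mapsto R^b\tau$ is a local diffeomorphism at $0$, because the Gram matrix of $(1,x,y)$ under $R^0$ is invertible. By Lemma A.1 we can therefore choose $|b|\le1/y_0$ such that the growth condition in (N1) holds.

As $y_0\to\infty$, $\mu\to\mu^0$ in total variation. For $y\in[y_0,y_0+1]$, the oscillation of $\log f_Y(y;\nu,\theta)$ over $(\nu,\theta)$ is $O(y_0^2)$, and it is $O(y_0)$ if the variance is known. Hence, uniformly in $(\nu,\theta)$,
$$\mathfrak L(\nu,\theta;\mu)=(1-\epsilon)\,\mathfrak L(\nu,\theta;\mu^0)+\text{const}+o(1).$$
By Gibbs' inequality, $(\nu_0,\theta_0)$ is the only maximiser for $\mu^0$. So any maximisers $(\nu_*,\theta_*)$ for $\mu$ converge to it, and (N1) holds for large $y_0$.

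*A lower bound on the slack.* Let $x_1$ maximise $\beta_*\cdot x$ on $\mathscr X$, and put $\delta(x):=\beta_*\cdot(x_1-x)$. Write $s=1-g_0-g_1$, where $g_0$ and $g_1$ come from the two parts of $Q$. Then $1-g_0\to\bar\pi$ uniformly. Put $a:=\frac12\min\bar\pi$. For large $y_0$, with constants independent of $y_0$,
$$1-g_0\ge a,\qquad|g_0-g_0(x_1)|\le C\delta,\qquad f(y|x;\theta_*)\le e^{-cy_0\delta(x)}f(y|x_1;\theta_*)\quad(y\ge y_0).$$
So $g_1\le g_1(x_1)e^{-cy_0\delta}$. Also $g_1(x_1)\le1$, because $s\ge0$. We claim that
$$s\ge c\min(1,y_0\delta).\tag{16}$$
If $g_1(x_1)\le a/2$ or $\delta>y_0^{-1/2}$, then $s\ge a/2$. Otherwise
$$s\ge s-s(x_1)\ge\tfrac a2(1-e^{-cy_0\delta})-C\delta,$$
and $\delta\le y_0^{-1/2}\min(1,y_0\delta)$. This proves (16).

*The atom.* By (16), $s$ can vanish only at $x_1$. Suppose that $\nu_*$ has no atom there, so that $\nu_*=P/s$. Positive curvature gives $P\{\delta\le r\}\le Cr^{(d+1)/2}$. Since $(d+1)/2>1$, a dyadic decomposition yields, for $y\geq y_0$,
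$$\frac{f_Y(y;\nu_*,\theta_*)}{f(y|x_1;\theta_*)}\le C\int\frac{e^{-cy_0\delta}}{\min(1,y_0\delta)}\,dP\le Cy_0^{-(d+1)/2}.$$
Then $g_1(x_1)\ge c\,\epsilon\,y_0^{(d+1)/2}\to\infty$, a contradiction. So for large $y_0$ we have $m_1>0$ and $s(x_1)=0$, which is (N2) with $K=1$.

Write $s(x)=g(\beta_*\cdot x)$. By (16), $g'(\beta_*\cdot x_1)<0$. Together with positive curvature, this gives (N3). Theorems 2 and 3 now apply, with $D=d+1$.

*The slope.* We have $\partial_1(\beta_*\cdot x)=0$, and each $k_y$ is a function of $\beta_*\cdot x$. Hence $\partial_1M\Delta=0$ for every $\Delta$. Let $\dot\beta(t)$ be the derivative of $\beta$ in the direction $t$. The function $-G\cdot t$ is the derivative of the slack of $(\nu_*,\theta)$ in that direction. It therefore equals $g'(\beta_*\cdot x)\,\dot\beta(t)\cdot x$ plus a function of $\beta_*\cdot x$. By (10),
$$\Gamma_{zt}t=m_1\,g'(\beta_*\cdot x_1)\,\partial_1\big(\dot\beta(t)\cdot x\big).$$
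This map has rank $d-1\geq1$. So $\Gamma_{zt}T=-\Gamma_{zt}\Gamma_{tt}^{-1}\Gamma_{tz}Z$ is almost surely nonzero, and hence so is $\dot\beta(T)$. By the delta method, $\dot\beta(T)$ is the limit in (ii). It is a nonzero linear function of $Z$, so it is not Gaussian. □

### 5.2 Small fraction of complete observations

When $w_0=0$, (1) is the likelihood of an ordinary mixture model. Nondegenerate atoms of its maximiser survive the addition of a small fraction of complete observations.

**Proposition 5.1.** *Let $q=0$ and $\mu^w:=(wR^1,(1-w)Q^1)$. Here $R^1$ and $Q^1$ are probability measures for which (2) holds, and the $X$-marginal $P^1$ of $R^1$ has a bounded density. Suppose that (N2) and (N3) hold at $w=0$, with interior atoms and $d\ge3$, or with boundary atoms and $d\ge2$. Then for all small $w>0$, the law $\mu^w$ is nondegenerate, with the same number and type of atoms.*

*Proof.* Let $\nu^w$ be a maximiser and $s^w$ its slack. Every limit point of $\nu^w$ as $w\to0$ satisfies (4) with $P=0$. By uniqueness, $\nu^w\to\nu^0$, and so $s^w\to s^0$ in $C^2$.

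Hence $s^w$ is bounded away from zero outside small neighbourhoods of the $x_j$. In each neighbourhood it has a single minimiser $(\omega^w,0)\to0$. This minimum is nondegenerate and of the same type, and $s^w\ge c(|\omega-\omega^w|^2+u)$. In the stated dimensions, the absolutely continuous part of $\nu^w$ therefore has mass $wP^1(1/s^w)=O(w)$. The remaining mass near $x_j$ tends to $m_j$ and lies on a zero of $s^w$, which must be that minimiser. Linear independence persists by continuity of the Gram determinant. □

For example, let $f(\cdot|x)$ be the $N(x,\mathrm{Id})$ density in $\mathbb R^d$, with $d\ge3$. Let $X$ be uniform on a centred ball of radius $b$ contained in $\mathscr X$, and observed with probability $w$. Suppose that the true noise is $N(0,a^2\mathrm{Id})$, with $a^2+b^2<1$. Then $\mathbb Ee^{x\cdot Y}\le e^{(a^2+b^2)|x|^2/2}$.

At $w=0$, the slack of $\delta_0$ is $1-\mathbb Ee^{x\cdot Y-|x|^2/2}$. It is nonnegative and has a single nondegenerate zero, at $0$. So for every small $w>0$, the restricted maximiser has exact rate $n^{-1/d}$, while the full one is $\sqrt n$-consistent.

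### 5.3 At the true value

For a correct model, the slack is the probability of being completely observed given $X=x$. Atoms can then occur only at covariate values that are never observed. The following example lies outside our standing hypotheses, and we prove only a lower bound for the restricted maximiser.

**Proposition 5.2.** *Let $\mathscr X=[0,1]^d$ with $d\ge2$, and let $X$ have law $m\delta_0+(1-m)\mathrm{Unif}(\mathscr X)$ with $0<m<1$. Given $X$, let $Y$ be Poisson with mean $\theta_0\cdot X$, where $\theta_0$ is interior to a compact set $\Theta\subset(0,\infty)^d$. Suppose that $X$ is observed exactly when $Y>0$. Then $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal, whereas $1/|\check\theta_n-\theta_0|=O_P(n^{1/(d+1)})$.*

*Proof.* Put $e_\theta(x):=e^{-\theta\cdot x}$ and $w:=Q_n\{0\}$. Lemma 2.1 remains valid, since its proof involves $f$ only through $f(0|\cdot;\theta)=e_\theta$. The slack has the form $1-\gamma e_\theta$.

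Let $N_n(\theta):=P_n\big(1/(1-e_\theta)\big)$. Then $N_n(\theta_0)\to1-m$, and $(1-e_\theta)/(1-e_{\theta_0})\to1$ uniformly on $\mathscr X\setminus\{0\}$ as $\theta\to\theta_0$. So with probability tending to one, $N_n<1-m/2$ on a fixed open ball $V\subset\Theta$ around $\theta_0$.

By $\log a\le a-1$,
$$\mathfrak L(\nu,\theta;\mu_n)\le R_n\log\frac{f}{1-e_\theta}+w\log w.$$
For $\theta\in V$, equality holds at $\nu=P_n/(1-e_\theta)+(1-N_n(\theta))\delta_0$. The right side is, up to a constant, the log-likelihood of the zero-truncated Poisson regression. That model is identifiable, has nonsingular information, and its log-density has derivatives of orders one to three bounded by $C(1+y)$. So its maximum likelihood estimator is consistent and asymptotically normal, and it equals $\hat\theta_n$ with probability tending to one.

Now suppose that $\theta:=\check\theta_n\in V$. Let $a:=\min_i\theta\cdot X_i$, the minimum being over the observed covariates. By (4), $P_n\big(1/(1-\gamma e_\theta)\big)=1$. If $\log\gamma\le ma/2$, then $1-\gamma e_\theta\ge(1-m/2)(1-e_\theta)$ at these covariates, contradicting $N_n<1-m/2$. So $\gamma-1>ma/2$.

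Let $U_n$ be the score of the truncated model. The equation $\nabla_\theta\mathfrak L=0$ gives, coordinatewise,
$$U_n(\theta)=P_n\Big[x\Big(\frac{\gamma e_\theta}{1-\gamma e_\theta}-\frac{e_\theta}{1-e_\theta}\Big)\Big]\ge(\gamma-1)P_n(xe_\theta).$$
The left side is $O_P(n^{-1/2})+O_P(1)|\theta-\theta_0|$. Finally $P\{|x|\le r\}\le Cr^{d+1}$, so $1/a=O_P(n^{1/(d+1)})$. Since $d\geq2$, the result follows. □

## A Technical lemmata

The first lemma is a standard consequence of Alexandrov's theorem, which states that a finite convex function has a second-order expansion at almost every point.

**Lemma A.1.** *Let $\ell$ be continuous on a compact set $\Theta\subset\mathbb R^q$, and put $\ell^*(b):=\max_\theta(\ell(\theta)+b\cdot\theta)$. For almost every $b$, there are a maximiser $\theta_b$ and $c>0$ such that $\ell(\theta)+b\cdot\theta\le\ell^*(b)-c|\theta-\theta_b|^2$ on $\Theta$.*

*Proof.* The function $\ell^*$ is convex, and every maximiser is a subgradient. So for almost every $b$,
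$$\ell^*(b+a)\le\ell^*(b)+a\cdot\theta_b+C|a|^2\qquad(|a|\le1).$$
Hence $\ell(\theta)+b\cdot\theta\le\ell^*(b)-a\cdot(\theta-\theta_b)+C|a|^2$. Take $a$ to be a small fixed multiple of $\theta-\theta_b$. □

**Lemma A.2.** *Let $\Pi_j$ be as in Theorem 3, and let $\Gamma_*$ be positive definite. Suppose that almost surely $\frac12z\cdot\Gamma_*z+\sum_jm_j\Psi_j(z_j)$ has a minimiser $Z$ at which the infima (11) are attained. Then the minimiser is almost surely unique, it has a Lebesgue density, and $\Pr(|Z|>a)\le Ce^{-ca^D}$.*

*Proof. Uniqueness.* For $b\in\mathscr Z$, let
$$V(b):=\inf_z\Big\{\tfrac12(z-b)\cdot\Gamma_*(z-b)+\sum_jm_j\Psi_j(z_j)\Big\}.$$
This is measurable, since the measures in (11) have finite support and rational weights suffice. The function $V(b)-\frac12b\cdot\Gamma_*b$ is finite and concave, so $V$ is differentiable almost everywhere.

The laws of the $\Pi_j$ are invariant under translations of $\omega$, so $V$ is stationary. By Fubini's theorem, $V$ is almost surely differentiable at any given $b$. There, every minimiser equals $Z(b):=b-\Gamma_*^{-1}\nabla V(b)$. This proves uniqueness, and $Z(b)-b$ has the law of $Z$.

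*Density.* Fix $b$, and put $z:=Z(b)$ and $e:=z-b$. By stationarity, almost surely each $\Psi_j(z_j)$ is attained by a measure with finite support $F_j\subset\Pi_j$. Moving mass between two points $(\omega,u)$ and $(\omega',u')$ of $F_j$ gives the first-order condition
$$(\omega-\omega')\cdot\big(z_j-(\Gamma_*e)_j/m_j\big)=\tfrac12|\omega|^2+u-\tfrac12|\omega'|^2-u'.$$
Also, $z_j$ lies in the affine hull of the $\omega$-coordinates of $F_j$. These conditions determine $z$ as an affine function of $e$. So $b=z-e=\Phi_F(e)$, for an affine map $\Phi_F$ that depends only on $F=(F_j)_j$.

There are countably many $F$. So if $\mathcal N\subset\mathscr Z$ is Lebesgue null, so is $\bigcup_F\Phi_F(\mathcal N)$. Integrating over $b$ in a unit cube and using Fubini's theorem gives $\Pr(Z\in\mathcal N)=0$.

*Tails.* Split $\{|\omega|_\infty\le a,\ u\le a^2\}\subset\mathbb V_j$ according to the orthant of $\omega$. Each piece has volume $a^D$. With probability at least $1-2^de^{-c_ja^D}$, every piece meets $\Pi_j$. In that case $0$ is a convex combination of the $\omega$-coordinates of these points, so $\Psi_j(0)\le(1+d/2)a^2$. Since $\frac12Z\cdot\Gamma_*Z\le\sum_jm_j\Psi_j(0)$, the bound follows. □
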